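# The Communication Complexity of Distributed Safe Screening for Sparse Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening discards features that do not appear in the solution of a sparse model. In distributed training, it is expected to shrink messages from the number of features $p$ to the number of active features $s$. Existing guarantees, however, give this saving only after the active set has been identified, and they leave out the cost of identifying it. In this paper, we determine that cost. For smooth convex problems with quadratic growth and condition number $\kappa$, split among two or more workers, screening and training to high accuracy both take
$$\widetilde\Theta\big(\min\{\,p+\sqrt{ps\kappa},\ ps\,\}\big)$$
bits per worker. The main result is the lower bound. It holds for every randomized interactive protocol, already for Lasso, and even if the protocol may keep a tenth of all features. Two methods attain the bound without any nondegeneracy assumption. In particular, for $p/s\le\kappa\le ps$, sparsity lowers the worst-case cost of an accelerated iteration from $p$ to $\sqrt{ps}$, and no protocol lowers it further by more than logarithmic factors.

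**Table 1:** Bits per worker, up to logarithmic factors. "APG" is restarted accelerated proximal gradient with rounded gradients.

| Method | Support given in advance | Bits per worker |
|---|---|---|
| APG | No | $p\sqrt\kappa$ |
| APG on the active set | Yes | $s\sqrt\kappa$ |
| Algorithm 1 (Theorem 1) | No | $p+\sqrt{ps\kappa}$ |
| Algorithm 2 (Theorem 2) | No | $ps$ |
| Any protocol (Theorem 3) | No | at least $\min\{p+\sqrt{ps\kappa},\,ps\}$ |

## 1 INTRODUCTION

Sparse regularization is a standard tool for learning from high-dimensional data [Tibshirani, 1996]. When the samples are stored on $m$ workers, training takes the form
$$\min_{x\in\mathbb R^p}\ \mathcal P(x):=\mathcal F(x)+\lambda\Omega(x),\qquad \mathcal F=\sum_{k=1}^m\mathcal F_k. \tag{1}$$
Only worker $k$ knows the loss $\mathcal F_k$. The parameter $\lambda\ge 0$ and the norm $\Omega$ are public, and $\Omega$ is scaled so that $\Omega\le\|\cdot\|_1$. Lasso is the case $\mathcal F_k(x)=\frac12\|A_kx-y_k\|^2$ and $\Omega=\|\cdot\|_1$.

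Safe screening removes features whose optimal coefficients are zero [El Ghaoui et al., 2012; Fercoq et al., 2015; Ndiaye et al., 2017]. Bao et al. [2022] introduced its distributed dynamic form, DDSS, so that the cost of an iteration would depend on the active features only. They prove that every feature outside the equicorrelation set is eventually removed. They do not bound the cost incurred before this happens.

The basic question is therefore open: *how much communication does a sparse solution save?* Accelerated training takes $\widetilde O(p\sqrt\kappa)$ bits per worker, or $\widetilde O(s\sqrt\kappa)$ if the support is given. One might hope that a few full gradients suffice for screening, so that the total is $\widetilde O(p+s\sqrt\kappa)$. We show that this is impossible, and that the answer is
$$\Psi(p,s,\kappa):=\min\{\,p+\sqrt{ps\kappa},\ ps\,\}.$$
For example, when $s=\sqrt p$ and $\kappa=p$, the standard cost is $p^{3/2}$, the hoped-for cost is $p$, and the true cost is $p^{5/4}$.

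**Contributions.** **First**, we prove that safely discarding nine tenths of the features of a distributed Lasso takes $\widetilde\Omega(\Psi)$ bits. There is no restriction on messages, rounds or local computation. **Second**, we prove the same bound under the strong convexity and smoothness assumptions of Bao et al., on instances with a unique minimizer and a positive screening margin. **Third**, we give two methods that together attain $\widetilde O(\Psi)$ bits per worker for any number of workers. The first also keeps the accelerated number of rounds.

### 1.1 Related Works

**Screening and Identification.** Grishchenko et al. [2021] obtain sparse messages after the support is identified, under a nondegeneracy condition. Wang et al. [2017] and Braverman et al. [2016] study distributed sparse *estimation* from identically distributed samples. We study optimization with arbitrary local data and count all communication from the start.

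**Communication Lower Bounds.** The bit complexity of convex optimization was studied by Tsitsiklis and Luo [1987], Vempala et al. [2020] and Ghadiri et al. [2024]. Their bounds do not involve the sparsity of the solution. The $\sqrt\kappa$ round lower bound of Arjevani and Shamir [2015] applies to a structured class of algorithms.

Our lower bound uses the correlation inequality of Hadar et al. [2019] and the conditioning argument of Barak et al. [2013]. A related search for correlated coordinates appears in Dagan and Shamir [2018]. To turn correlation into regression, we combine eigenvalue rigidity [Tao and Vu, 2013] with the rational approximation of Newman [1964]. Writing such an approximation as a chain of linear equations is familiar from domain-wall fermions [Chiu, 2003].

**Accelerated and Halving Methods.** For unconstrained smooth problems, Vorontsova et al. [2019] showed that $\ell_1$ geometry gives accelerated directional search a $\sqrt p$ dependence on dimension. Algorithm 1 combines this idea with the variance reduction of Allen-Zhu [2017]. Algorithm 2 is related to halving protocols for convex set disjointness [Braverman et al., 2021] and uses the locally greedy argument of Fisher et al. [1978].

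## 2 PROPOSED METHOD

We give one method for each term of $\Psi$, using the normalization of Section 3.1. Let $\mathbb B$ be the Euclidean ball of radius $\Upsilon$ about the origin, which contains all minimizers. Let $H_s$ keep the $s$ entries of largest magnitude and set the others to zero.

### 2.1 Screening with Sketched Gradients

Set $a=1+1/\ln p$, whose dual exponent is $a'=1+\ln p$. Set
$$N=\big\lceil\min\{\sqrt{p/s},\sqrt\kappa\}\big\rceil+1,\quad \omega=\frac1N,\quad \theta=\frac1{2\sqrt{\kappa\ln p}},\quad b=\lceil56\,sN\ln p\rceil,$$
$$K=N\Big\lceil\frac{50}{\theta N}\Big\rceil,\quad S=\Big\lceil\log_{10}\frac{10}\epsilon\Big\rceil,\quad \beta^2=\frac{\theta\epsilon}{160\,Spm^2}.$$
Every transmitted number is rounded randomly, without bias, to a neighboring multiple of $\beta$.

**Algorithm 1.** Start from $x=0$ and repeat the following stage $S$ times.

1. Set $x_0=x$ and $z_0=H_s(x)$. Let $V$ be the Bregman divergence of
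$$\psi(z)=\tfrac12\|z-z_0\|^2+\tfrac{\ln p}{2s}\|z-z_0\|_a^2 .$$
2. For $t=0,\dots,K-1$:
   - If $N$ divides $t$, set $\tilde x$ to the average of $x_{t-N+1},\dots,x_t$, or to $x_0$ if $t=0$. Worker $k$ then sends the rounding $\hat g_k$ of $\nabla\mathcal F_k(\tilde x)$.
   - Set $y_t=\theta z_t+\omega\tilde x+(1-\theta-\omega)x_t$.
   - Draw shared independent uniform vectors $r_1,\dots,r_b\in\{\pm1\}^p$. Worker $k$ sends the roundings $c_{ki}$ of $\langle r_i,\nabla\mathcal F_k(y_t)-\hat g_k\rangle$.
   - Set $v_t=\sum_k\hat g_k+\frac1b\sum_{k,i}c_{ki}r_i$.
   - Set $z_{t+1}=\arg\min_{z\in\mathbb B}\{\langle v_t,z\rangle+\lambda\Omega(z)+\theta V(z,z_t)\}$ and $x_{t+1}=y_t+\theta(z_{t+1}-z_t)$.
3. Set $x$ to the average of $x_1,\dots,x_K$.

Return $x$, and keep the features in the support of $H_s(x)$.

**Sketching Gradient Differences.** The sketch has a large Euclidean error but a small error in each coordinate. The second term of $\psi$ makes coordinatewise accuracy sufficient.

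**Sparse Restarts.** Thresholding makes the difference between $z_0$ and a minimizer $2s$-sparse. The second term of $\psi$ therefore increases the initial divergence by only a logarithmic factor.

### 2.2 Screening with Greedy Cuts

The second method uses exponential local computation, and its purpose is to settle the regime $\kappa>ps$. Subtract constants so that $\mathcal F_k(0)=0$. For a small $\sigma>0$, put
$$\zeta=\kappa\sigma^2\Upsilon^2,\qquad h=\lambda\Omega+\tfrac\sigma2\|\cdot\|^2.$$
Let $\mathcal X$ be a fine net of the $s$-sparse points of $\mathbb B$. A *cut* of worker $k$ is an affine function, with coefficients on a fine bounded grid, that lies below $\mathcal F_k$ on $\mathbb B$. Appendix A.3 specifies the resolutions. Given a level $\tau$ and public lower models $f_k\le\mathcal F_k$, define
$$w(x)=\Big(\tau-h(x)-\sum_kf_k(x)\Big)_+,\qquad W=\sum_{x\in\mathcal X}w(x).$$

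**Algorithm 2.** To *test* a level $\tau$, set every $f_k\equiv-\Upsilon^2$ and repeat the following sweep.

1. For $k=1,\dots,m$ in turn, worker $k$ sends the cut $\ell$ for which the update $f_k\leftarrow\max\{f_k,\ell\}$ decreases $W$ most. All workers apply this update.
2. Let $W$ and $W'$ be the totals before and after the sweep. If $W'\le\zeta$, return *low*. Otherwise, if $W-W'<W'/2$, return *stalled*.

Bisect $[-m\Upsilon^2,3\zeta]$, keeping a low left endpoint and a stalled right endpoint, until its length is at most $\zeta$. Return the coordinatewise median $x$ of $\mathcal X$ under the final weights of the right endpoint. Keep the support of $H_s(x)$.

## 3 THEORETICAL ANALYSIS

We now state the model and the results. The proofs are in the appendix.

### 3.1 Assumptions and Definitions

**Assumption 1 (Lipschitz Smooth).** $\mathcal F$ is convex. The gradients of $\mathcal F$ and of each $\mathcal F_k$ are $L$-Lipschitz.

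**Assumption 2 (Sparsity and Quadratic Growth).** The set $X^*$ of minimizers is nonempty, and each minimizer has at most $s$ nonzero entries. Moreover, $\mathcal P(0)-\mathcal P^*\le\Delta$, and
$$\mathcal P(x)-\mathcal P^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\quad\text{whenever }\mathcal P(x)-\mathcal P^*\le\Delta .$$

**Assumption 3 (Local Convexity).** Each $\mathcal F_k$ is convex.

**Remark 1.** Quadratic growth follows from strong convexity, but it can also hold with fewer samples than features. We write $\kappa=L/\mu\ge1$ and rescale $x$ and $\mathcal P$ so that $L=\Delta=1$. In these units, $\Upsilon\ge1$ bounds $\lambda$, each $\|\nabla\mathcal F_k(0)\|$, and the norm of every minimizer. The bounds $s,\kappa,\Upsilon$ are known, and $p\ge3$. The notation $\widetilde O$ hides powers of $\log(pm\kappa\Upsilon/\epsilon)$.

**Definition 1 (Protocol).** The workers share random bits and write messages on a board that all can read. The board and the shared bits determine who writes next and what is output. The *cost* is the worst-case number of bits written by any one worker. A protocol must succeed with probability at least $2/3$ on every instance of the class considered.

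**Definition 2 (Training and Screening).** Let $0<\epsilon<1$.

- *$\epsilon$-training* asks for a point $x$ with $\mathcal P(x)-\mathcal P^*\le\epsilon\Delta$.
- For $s\le p/10$, *$\epsilon$-safe screening* asks for a set $\mathcal B$ of at most $p/10$ features that contains the support of some such point.

An exactly safe rule that keeps at most $p/10$ features is $\epsilon$-safe for every $\epsilon$.

**Definition 3 (Margin).** For $\Omega=\|\cdot\|_1$, the margin of feature $j$ is $\lambda-|\partial_j\mathcal F(x^*)|$, where $x^*\in X^*$. The features of margin zero form the equicorrelation set.

### 3.2 Theoretical Results

**Theorem 1 (Accelerated Upper Bound).** *Under Assumptions 1 and 2, Algorithm 1 solves $\epsilon$-training in $\widetilde O(\sqrt\kappa)$ rounds at cost $\widetilde O(p+\sqrt{ps\kappa})$. With a polynomially smaller accuracy parameter, it also solves $\epsilon$-safe screening within these bounds and keeps at most $s$ features.*

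**Remark 2.** For the $\ell_1$ penalty, the output also gives an exact rule. On the success event,
$$\tfrac12\|\nabla\mathcal F(x)-\nabla\mathcal F(x^*)\|^2\le\mathcal P(x)-\mathcal P^*\le\epsilon .$$
Compute $\hat g$ within $\sqrt{2\epsilon}$ of $\nabla\mathcal F(x)$, and discard $j$ if $|\hat g_j|<\lambda-2\sqrt{2\epsilon}$. This removes no active feature, and it removes every feature of margin above $4\sqrt{2\epsilon}$. The cost is thus polylogarithmic in the inverse margin.

**Theorem 2 (Ill-Conditioned Upper Bound).** *Under Assumptions 1–3, Algorithm 2 solves both tasks deterministically at cost $\widetilde O(ps)$ and keeps at most $s$ features.*

**Theorem 3 (Lower Bound).** *There are absolute constants $c,p_0>0$ with the following property. Let $p\ge p_0$, $1\le s\le p/10$, $\kappa\ge1$, $m\ge2$, $\Upsilon\ge p^3$ and $\epsilon\le p^{-4}$. Every protocol for $\epsilon$-safe screening or $\epsilon$-training has cost at least*
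$$c\,\Psi(p,s,\kappa)/\log^{11}p .$$
*This holds even if the protocol need only succeed on one of the following classes, both with $\Omega=\|\cdot\|_1$.*

*(a) Lasso problems satisfying Assumptions 1–3.*

*(b) Problems with quadratic losses satisfying Assumptions 1 and 2, in which $\mathcal F$ is $\mu$-strongly convex and all but at most $s$ features have margin at least $p^{-2}$.*

**Remark 3.** Theorems 1, 2 and 3(a) give the complexity $\widetilde\Theta(\Psi)$ under Assumptions 1–3. For training, this extends to all $s\le p$ by applying Theorem 3 with sparsity $\min\{s,\lfloor p/10\rfloor\}$. Remark 2 and Theorem 3(b) give the complexity $\widetilde\Theta(p+\sqrt{ps\kappa})$ for exact screening on class (b) when $\kappa\le ps$.

**Remark 4.** The lower bound also holds with a parameter server, since a board can simulate one. Algorithm 1 uses only sums of messages, so its bound covers traffic in both directions. For Algorithm 2, relaying the cuts costs an additional factor $m$ on the downlink.

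**Remark 5.** The hard instance has about $p/n$ blocks of $\widetilde O(n)$ features, arranged in groups of about $p/s$ blocks. Exactly one block in each group is active. Recognizing it amounts to detecting a correlation of about $1/n$, which costs about $n^2$ bits per block. A block has condition number $\widetilde O(n^2)$, and competition within a group multiplies this by $p/s$. Hence $\kappa\approx n^2p/s$, and the total cost is about $pn\approx\sqrt{ps\kappa}$.

## 4 CONCLUSION

We determined the communication complexity of distributed screening and sparse training up to logarithmic factors. In the worst case, discarding nine tenths of the features costs as much as solving the problem. For $p/s\le\kappa\le ps$, that cost is the geometric mean of $p\sqrt\kappa$ and $s\sqrt\kappa$.

Our hard Lasso instances have inactive features of margin zero. Our hard instances with a positive margin have one slightly nonconvex local loss. We leave open whether local convexity and a positive margin together permit cheaper protocols.

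## A Appendix

We first prove five lemmas and then the three theorems. Unmarked norms are Euclidean or spectral, and $\lesssim$ hides an absolute constant.

### A.1 Basic Lemmas

**Lemma 1.** *Let $x^*$ be the minimizer nearest to $x$, and let $d=\|x-x^*\|$. Then $\|H_s(x)-x^*\|\le2d$ and $\mathcal P(H_s(x))-\mathcal P^*\le4\Upsilon\sqrt p\,d+2d^2$.*

*Proof.* The point $H_s(x)$ is a nearest $s$-sparse point to $x$, so $\|H_s(x)-x\|\le d$. This gives the first claim. Optimality and $\Omega\le\|\cdot\|_1$ give $\|\nabla\mathcal F(x^*)\|_\infty\le\lambda$. Hence $\mathcal P(x^*+u)-\mathcal P^*\le2\lambda\|u\|_1+\frac12\|u\|^2$, which gives the second. ∎

**Lemma 2.** *In Algorithm 1, let $\xi=v_t-\nabla\mathcal F(y_t)$. Conditionally on everything before the draw of $r_1,\dots,r_b$, we have $\mathbb E\xi=0$ and*
$$s\,\mathbb E\|\xi\|_{a'}^2\le\omega\|\nabla\mathcal F(y_t)-\nabla\mathcal F(\tilde x)\|^2+16pm^2\beta^2 .$$

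*Proof.* Let $d=\nabla\mathcal F(y_t)-\sum_k\hat g_k$. Then $\xi$ is the average of the independent centered vectors $Z_i=r_i\langle r_i,d\rangle-d$, plus a centered rounding error whose entries have magnitude at most $m\beta$.

Since $p^{1/a'}\le e$, we have $\mathbb E\|Z_i\|_{a'}^2\le(e+1)^2\|d\|^2\le14\|d\|^2$. The standard 2-smoothness inequality for $\ell_{a'}$ gives $\mathbb E\|\sum_iZ_i\|_{a'}^2\le(a'-1)\sum_i\mathbb E\|Z_i\|_{a'}^2$. Therefore
$$s\,\mathbb E\|\xi\|_{a'}^2\le\frac{28s\ln p}{b}\|d\|^2+2e^2sm^2\beta^2\le\frac\omega2\|d\|^2+15pm^2\beta^2 .$$
Finally, $\|d\|^2\le2\|\nabla\mathcal F(y_t)-\nabla\mathcal F(\tilde x)\|^2+2pm^2\beta^2$. ∎

The remaining lemmas concern the lower bound, and their notation is independent of Section 2. Two standard Gaussian vectors are *$\rho$-correlated* if their coordinate pairs are independent and jointly Gaussian with correlation $\rho$.

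**Lemma 3 (Finding Independent Pairs).** *Let $0<\rho<1$, and draw $J$ uniformly from $[B]^G$. Given $J$, draw independent pairs $(X_i,Y_i)$ of standard Gaussian vectors, indexed by $i\in[G]\times[B]$. The two vectors of a pair are independent if $i\in I_J:=\{(g,J_g):g\in[G]\}$, and are $\rho$-correlated otherwise. One worker receives all $X_i$ and another receives all $Y_i$.*

*Suppose that a protocol with at most $Q$ bits in total outputs a set of at most $0.4\,GB$ indices, which contains $I_J$ with probability at least $0.6$. Then*
$$Q\ge\frac{GB(1-\rho^2)}{100\rho^2}.$$

*Proof.* Consider first a private-coin protocol on a single pair $(X,Y)$, with transcript $\Pi$. Let $P^\rho$ and $P^0$ be the laws of $\Pi$ for $\rho$-correlated and for independent inputs. Hadar et al. [2019, Theorems 4 and 5; see their (10) and (19)] prove
$$D_{\rm KL}(P^\rho\|P^0)\le\rho^2I(\Pi;X,Y),\qquad I(X;Y)-I(X;Y\mid\Pi)\le\rho^2I(\Pi;X,Y),$$
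where information is computed under the correlated law. By the chain rule,
$$I(\Pi;X,Y)=I(\Pi;X\mid Y)+I(\Pi;Y\mid X)+I(X;Y)-I(X;Y\mid\Pi).$$
Combining these gives
$$D_{\rm KL}(P^\rho\|P^0)\le\frac{\rho^2}{1-\rho^2}\big[I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\big]. \tag{2}$$

Now take the protocol in the lemma. By averaging, we may fix its coins. Let $P_I$ be the law of its transcript when exactly the pairs in $I$ have independent members.

Fix $J$, order the indices, and let $i\notin I_J$. Given $R_i=(X_{<i},Y_{>i})$, the first worker can sample $X_{>i}$ privately and the second can sample $Y_{<i}$ privately. This defines a private-coin protocol on the pair $i$. By (2) and convexity of relative entropy,
$$D_{\rm KL}(P_{I_J}\|P_{I_J\cup\{i\}})\le\frac{\rho^2}{1-\rho^2}\big[I(\Pi;X_i\mid Y_i,R_i)+I(\Pi;Y_i\mid X_i,R_i)\big].$$
For $i\in I_J$ the left side is zero, so the inequality holds for all $i$.

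Given $(Y_i,R_i)$, the vector $X_i$ is independent of $Y_{<i}$. Hence $I(\Pi;X_i\mid Y_i,R_i)\le I(\Pi;X_i\mid X_{<i},Y)$, where $Y$ is the second worker's whole input. These terms sum to at most $Q$, and so do the symmetric terms. For a uniform index $i$, Pinsker's and Jensen's inequalities give
$$\mathbb E_i\,\mathrm{TV}(P_{I_J},P_{I_J\cup\{i\}})\le\delta:=\sqrt{\frac{\rho^2Q}{(1-\rho^2)GB}}.$$

Write $i=(g,b)$. Let $J'$ be $J$ with $J_g$ replaced by $b$, and let $i'=(g,J_g)$. Then $(J',i')$ has the same law as $(J,i)$, and $I_J\cup\{i\}=I_{J'}\cup\{i'\}$. The triangle inequality gives $\mathbb E\,\mathrm{TV}(P_{I_J},P_{I_{J'}})\le2\delta$.

Under $P_{I_{J'}}$, the output contains $i$ with average probability at least $0.6$. Under $P_{I_J}$, the output is independent of $i$, so this probability is at most $0.4$. Hence $\delta\ge0.1$. ∎

From now on $p$ is sufficiently large, and $T=\lceil C_1\ln p\rceil$ for a large absolute constant $C_1$.

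**Lemma 4 (From Correlation to a Linear System).** *Let $T^2\le n\le p$, $\rho=100T/n$ and $\Lambda=T^5n$. There is an integer $D\ge n$ with $2D\le T^3n$ for which the following holds.*

*Two workers hold standard Gaussian vectors $X,Y\in\mathbb R^{n^2}$, which are either independent or $\rho$-correlated. Using shared randomness and no communication, they can form a public vector $\phi$ and a real matrix $M$ with $D/2$ columns, each row of which is known to one of them. With probability at least $1-p^{-2}$, we have $\|M\|\lesssim1$, $\|\phi\|\le\Lambda$, and:*

*(i) If $X,Y$ are independent, $M$ has a right inverse $M^\sharp$ with $\|M^\sharp\|\le\Lambda$ and $\|M^\sharp\phi\|\le\Lambda$.*

*(ii) If $X,Y$ are $\rho$-correlated, some unit vector $w$ satisfies $\|M^\top w\|\le p^{-2}$ and $\langle w,\phi\rangle\ge1$.*

*Proof.* We use $O(p)$ events, each failing with probability $O(e^{-cT})$. For large $C_1$ they all hold with probability at least $1-p^{-2}$. We rely on three facts.

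- **(F1)** Let $W$ be an $n\times n$ GUE matrix with entry variance $1/n$. For a fixed interval, its number of eigenvalues there differs from $n$ times the semicircle mass by less than $T$, except with probability $O(e^{-cT})$ [Tao and Vu, 2013, Corollary 5].
- **(F2)** Such a matrix has norm at most 3, except with probability $O(e^{-cn})$. The same holds for a matrix of size at most $n\times n$ with independent centered complex Gaussian entries of variance $1/n$.
- **(F3)** A positive semidefinite quadratic form in a standard Gaussian vector, or in a uniform unit vector, is at most $O(T)$ times its mean, except with probability $e^{-T}$.

*Step 1: the spectrum.* Let $W(\cdot)$ be the linear map taking a standard Gaussian vector in $\mathbb R^{n^2}$ to a GUE matrix. Put
$$H=\frac{W(X)+W(Y)}{\sqrt2}-I .$$
By (F2), $\|H\|\le6$. The matrix $H+I$ is GUE in case (i), and is $\sqrt{1+\rho}$ times GUE in case (ii).

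Let $\pi_1\approx0.80$ be the semicircle mass of $(-\infty,1]$, and set $j=\lfloor n\pi_1\rfloor-2T$. In case (i), (F1) shows that the number $n_-$ of nonpositive eigenvalues of $H$ satisfies
$$n_-\ge j+T\ge n/2. \tag{3}$$
For case (ii), note that $(1+1/n)/\sqrt{1+\rho}\le1-\rho/4+1/n$ and that the semicircle density lies between $1/4$ and $1$ on $[0,1]$. So the number of eigenvalues of $H$ not exceeding $1/n$ is at most
$$n\pi_1-\rho n/16+1+T\le j-T. \tag{4}$$

Put $\alpha(\nu)=(1/n+|\nu|)^{-1/2}$. By (F1), at most $2^l+T$ eigenvalues have modulus at most $2^l/n$. Summing over dyadic ranges, the eigenvalues $\nu_i$ of $H$ satisfy
$$\sum_i\alpha(\nu_i)^2\lesssim Tn,\qquad\sum_i\alpha(\nu_i)^4\lesssim Tn^2. \tag{5}$$

*Step 2: the system.* Let $\eta_1,\dots,\eta_R$ list the numbers $2^l/n$ for $0\le l\le\lceil\log_2 6n\rceil$, each repeated $T$ times. Thus $R\lesssim T^2$. Let $\Gamma$ be a public $j\times n$ complex Gaussian matrix with entry variance $1/n$.

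Define a linear map $M_0$ on $y_0,\dots,y_R,z_1,\dots,z_R\in\mathbb C^n$, with outputs
$$f_k=y_k+y_{k-1}-\sqrt{\eta_k}\,z_k,\qquad h_k=\sqrt{\eta_k}\,(y_k-y_{k-1})-Hz_k,\qquad g=\Gamma y_0 . \tag{6}$$
Write $M_0=M_1+M_2$, where $M_2$ consists of the terms $-W(Y)z_k/\sqrt2$. The first worker knows $M_1$ and the second knows $M_2$. Both have norm $O(1)$, because each block row and block column contains $O(1)$ nonzero blocks, all of norm $O(1)$.

*Step 3: solving along one eigenvector.* The first two families of equations in (6) decouple in an eigenbasis of $H$. For an eigenvalue $\nu$, the first equation determines $z_k$, and the second becomes
$$(\eta_k-\nu)y_k=(\eta_k+\nu)y_{k-1}+\sqrt{\eta_k}\,h_k-\nu f_k. \tag{7}$$
For $\nu\le0$, solve (7) forward from $y_0=u$. For $\nu>0$, solve it backward from $y_R=u$.

Each step multiplies the previous value by $(\eta_k-|\nu|)/(\eta_k+|\nu|)$, which has modulus at most one. It then adds $\pm(\sqrt{\eta_k}h_k-\nu f_k)/(\eta_k+|\nu|)$. Put $\Sigma=\sum_k(|f_k|+|h_k|)$ and $\alpha=\alpha(\nu)\ge7^{-1/2}$. Since $\sqrt{\eta_k}/(\eta_k+|\nu|)\le\alpha$, we get $\max_k|y_k|\lesssim|u|+\alpha\Sigma$.

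The two equations in (6) also give
$$(\eta_k+|\nu|)|z_k|\le\sqrt{\eta_k}\big(4\max_l|y_l|+|f_k|\big)+|h_k|,$$
so $|z_k|\lesssim\alpha|u|+\alpha^2\Sigma$.

These solutions define three linear maps.

- $Z$ sends $(f,h)$ to the solution $(y,z)$ with all starting values zero.
- $Z_0$ is the $y_0$-component of $Z$. It takes values in the positive eigenspace.
- $E$ sends a vector $u$ in the nonpositive eigenspace to the solution within that eigenspace having $f=h=0$ and $y_0=u$.

The entrywise bounds above and (5) give
$$\|Z\|_F^2\lesssim R^2Tn^2\lesssim T^5n^2,\qquad\|Z_0\|_F^2+\|E\|_F^2\lesssim RTn\lesssim T^3n. \tag{8}$$

*Step 4: independent inputs.* Condition on $H$. The restrictions $\Gamma_-$ and $\Gamma_+$ of $\Gamma$ to the nonpositive and positive eigenspaces are independent Gaussian matrices. By (3), $\Gamma_-$ is almost surely surjective. Thus
$$M_0^\sharp(f,h,g)=Z(f,h)+E\,\Gamma_-^\dagger\big(g-\Gamma_+Z_0(f,h)\big)$$
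is a right inverse of $M_0$.

The $l$-th column of $\Gamma_-^\dagger$ has norm $1/d_l$, where $d_l$ is the distance from row $l$ of $\Gamma_-$ to the span of the other rows. The variable $nd_l^2$ has the Gamma distribution with scale one and shape $n_--j+1\ge T+1$. It is therefore at least one, except with probability $1/(T+1)!$.

By unitary invariance, each column of $\Gamma_-^\dagger$ has a uniform direction. By (F3) and (8), each column of $E\Gamma_-^\dagger$ has squared norm $\lesssim nT\|E\|_F^2/n_-\lesssim T^4n$. Hence $\|E\Gamma_-^\dagger\|_F^2\lesssim T^4n^2$. Applying (F3) to $\Gamma_+$ gives
$$\|E\Gamma_-^\dagger\Gamma_+Z_0\|_F^2\lesssim\frac Tn\|E\Gamma_-^\dagger\|_F^2\,\|Z_0\|_F^2\lesssim T^8n^2 .$$
Altogether, $\|M_0^\sharp\|_F\lesssim T^4n$.

*Step 5: correlated inputs.* Let $P_>$ project onto the eigenvectors with eigenvalue above $1/n$. For each such eigenvalue $\nu$, at least $T$ of the $\eta_k$ lie in $[\nu,2\nu]$. Hence $r(\nu)=\prod_k\frac{\eta_k-\nu}{\eta_k+\nu}$ has modulus at most $3^{-T}$. Set $r(\nu)=0$ for $\nu\le1/n$.

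For any $\xi=(y,z)$ with $M_0\xi=(f,h,g)$, the backward recursion gives
$$P_>y_0=r(H)y_R+P_>Z_0(f,h).$$
Let $u\in\mathbb C^j$ be orthogonal to the range of $\Gamma(I-P_>)$. Then
$$\langle u,\ g-\Gamma P_>Z_0(f,h)\rangle=\langle u,\Gamma r(H)y_R\rangle .$$
So $w_0=(-(\Gamma P_>Z_0)^*u,\ u)$ satisfies $|\langle w_0,M_0\xi\rangle|\le3^{1-T}\|u\|\|\xi\|$ for every $\xi$. It follows that $\|M_0^*w_0\|\le p^{-2}\|w_0\|$. By (4), these vectors $w_0$ form a subspace of dimension at least $T$.

*Step 6: dividing the rows.* Let $M$ be the real form of
$$\begin{pmatrix}M_1&I\\M_2&-I\end{pmatrix}.$$
Each row is known to one worker, and $\|M\|\lesssim1$. Both dimensions of $M$ are $\Theta(Rn)$, which gives the bounds on $D$. Let $\phi$ be an independent public standard Gaussian vector with one entry per row. By (F3), $\|\phi\|\le\Lambda$.

In case (i), the map $(e_1,e_2)\mapsto(\xi,\,e_1-M_1\xi)$ with $\xi=M_0^\sharp(e_1+e_2)$ is a right inverse $M^\sharp$. Its Frobenius norm is $O(T^4n)$, and (F3) gives $\|M^\sharp\phi\|\lesssim T^{4.5}n$. Both quantities are at most $\Lambda$ for large $p$.

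In case (ii), the vectors $w=(w_0,w_0)$ form a real subspace of dimension at least $2T$ on which $\|M^\top w\|\le p^{-2}\|w\|$. The projection of $\phi$ onto this subspace has norm at least one, except with probability $2^{-T}$. Normalizing that projection gives the required vector. ∎

We next turn $M$ into a block of features. Kashin's theorem [1977], in its dual form, gives an absolute constant $c_0\in(0,1]$ and a matrix $U\in\mathbb R^{(D/2)\times D}$ with $\|U\|\le1$ and the following property: every $\xi\in\mathbb R^{D/2}$ equals $Uu$ for some $u$ with $\|u\|_\infty\le\|\xi\|/(c_0\sqrt D)$.

Put $\gamma=c_0/(2\Lambda)$. For $x=(x',x'')\in\mathbb R^D\times\mathbb R^D$, define
$$t(x)=\frac{\mathbf 1^\top x}{\sqrt D},\qquad Ax=\Big(MU(x'-x'')-\gamma t(x)\phi,\ \ x'+x''-\frac{t(x)}{\sqrt D}\mathbf 1\Big). \tag{9}$$
Each row of $A$ is known to one worker. For $x\ge0$ we have
$$\|x\|\le\|x'+x''\|\le t(x)+\|Ax\|. \tag{10}$$

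**Lemma 5 (Active and Inactive Blocks).** *Suppose that $\Lambda\le p$ and that the conclusions of Lemma 4 hold. Then $\|A\|\lesssim1$.*

*In case (i), the set $\mathcal C=\{x\ge0:Ax=0,\ t(x)=1\}$ is nonempty, and every $x\ge0$ satisfies*
$$\operatorname{dist}(x,\mathcal C)\lesssim\|Ax\|/\gamma+|t(x)-1|.$$

*In case (ii), every $x$ satisfies $\gamma|t(x)|\le\|Ax\|+2p^{-2}\|x\|$, and every $x\ge0$ satisfies $\|x\|\le4\|Ax\|/\gamma$.*

*Proof.* The norm bound follows from $\gamma\|\phi\|\le1$ and $|t(x)|\le\sqrt2\|x\|$.

In case (ii), pair the first component of (9) with $w$ to get the first inequality. Combining it with (10) and $4p^{-2}\le\gamma\le1$ gives the second.

In case (i), we use the convex combination argument of Robinson [1975]. Let $x\ge0$ with $t=t(x)>0$, and let $\square=[-t/\sqrt D,\,t/\sqrt D]^D$. Whenever $\|v\|\le1$, the vector $\gamma tM^\sharp(\phi+v)$ has norm at most $c_0t$. Hence $MU(\square)$ contains the ball of radius $\gamma t$ about $\gamma t\phi$.

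Let $u$ be the projection of $x'-x''$ onto $\square$. Since $|x_i'-x_i''|\le x_i'+x_i''$, the second component of (9) gives $\|u-(x'-x'')\|\le\|Ax\|$. So the residual $r=MUu-\gamma t\phi$ satisfies $\|r\|\lesssim\|Ax\|$.

If $r=0$, set $\bar u=u$. Otherwise, choose $u^\circ\in\square$ with $MUu^\circ=\gamma t(\phi-r/\|r\|)$, and set
$$\bar u=\frac{\gamma t\,u+\|r\|\,u^\circ}{\gamma t+\|r\|}.$$
Then $\bar u\in\square$ and $MU\bar u=\gamma t\phi$. Since $\square$ has diameter $2t$, we also have $\|\bar u-u\|\le2\|r\|/\gamma$.

The point
$$\bar x=\tfrac12\big(t\mathbf 1/\sqrt D+\bar u,\ \ t\mathbf 1/\sqrt D-\bar u\big)$$
is nonnegative and satisfies $A\bar x=0$, $t(\bar x)=t$ and $\|\bar x-x\|\lesssim\|Ax\|/\gamma$. Thus $\bar x/t\in\mathcal C$, and (10) gives $\|\bar x/t-\bar x\|\le|t-1|$.

Finally, if $t(x)=0$ then $x=0$, and the claim holds because points of $\mathcal C$ have norm at most one. ∎

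### A.2 Proof of Theorem 1

Consider a stage whose initial gap $\delta_0=\mathcal P(x_0)-\mathcal P^*$ is at most one, and condition on $x_0$. Let $x^*$ be the minimizer nearest to $x_0$.

The function $\frac12\|\cdot\|_a^2$ is $(a-1)$-strongly convex with respect to $\|\cdot\|_a$. Hence
$$V(z',z)\ge\tfrac12\|z'-z\|^2+\tfrac1{2s}\|z'-z\|_a^2. \tag{11}$$
The vector $z_0-x^*$ is $2s$-sparse. Lemma 1 and quadratic growth therefore give
$$V(x^*,z_0)=\psi(x^*)\le(\tfrac12+\ln p)\|z_0-x^*\|^2\le12\kappa\delta_0\ln p. \tag{12}$$

Fix a step, drop the index $t$, and mark the next iterates by $+$. Smoothness, Young's inequality and (11) give
$$\mathcal F(x^+)\le\mathcal F(y)+\theta\langle v,z^+-z\rangle+\theta^2V(z^+,z)+\tfrac s2\|\xi\|_{a'}^2 .$$
The three-point inequality for $z^+$, with comparison point $x^*\in\mathbb B$, then gives
$$\begin{aligned}\mathcal F(x^+)+\theta\lambda\Omega(z^+)\le{}&\mathcal F(y)+\theta\langle v,x^*-z\rangle+\theta\lambda\Omega(x^*)\\&+\theta^2\big[V(x^*,z)-V(x^*,z^+)\big]+\tfrac s2\|\xi\|_{a'}^2 .\end{aligned}$$

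Let $\ell$ be the tangent of $\mathcal F$ at $y$. The first two terms on the right have conditional expectation
$$\theta\ell(x^*)+\omega\ell(\tilde x)+(1-\theta-\omega)\ell(x).$$
We have $\ell\le\mathcal F$. Convexity and smoothness also give $\ell(\tilde x)\le\mathcal F(\tilde x)-\frac12\|\nabla\mathcal F(y)-\nabla\mathcal F(\tilde x)\|^2$. This negative term cancels the main variance term of Lemma 2.

Now apply convexity of $\Omega$ to $x^+=\theta z^++\omega\tilde x+(1-\theta-\omega)x$. Let $\delta_t$ and $\tilde\delta_t$ be the expected gaps at $x_t$ and at the current $\tilde x$, and let $V_t=\mathbb EV(x^*,z_t)$. We obtain
$$\delta_{t+1}\le\omega\tilde\delta_t+(1-\theta-\omega)\delta_t+\theta^2(V_t-V_{t+1})+8pm^2\beta^2 .$$
By the choice of $\tilde x$ and convexity, $\omega\sum_{t<K}\tilde\delta_t\le\delta_0+\omega\sum_{t=1}^K\delta_t$. Summing over $t$ and using (12),
$$\theta\sum_{t=1}^K\delta_t\le5\delta_0+8Kpm^2\beta^2 .$$
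So the output of the stage has expected gap at most $\delta_0/10+\epsilon/(20S)$.

Let $e_i$ be the expectation of the gap after stage $i$ times the indicator that all earlier stage gaps were at most one. By induction, $e_i\le10^{-i}+\epsilon/(18S)$. By Markov's inequality, the failure probability is at most
$$\sum_{i=1}^{S-1}e_i+\frac{e_S}\epsilon\le\frac19+\frac1{18}+\frac1{10}+\frac1{18}<\frac13 .$$

All iterates lie in $\mathbb B$, where $\|\nabla\mathcal F_k\|\le2\Upsilon$. Each transmitted number therefore takes $\widetilde O(1)$ bits. A stage has $O(K)=\widetilde O(\sqrt\kappa)$ rounds, in which each worker sends
$$Kp/N+Kb=\widetilde O(p+\sqrt{ps\kappa})$$
numbers.

For screening, run the method with accuracy $\epsilon'=\epsilon^2/(72p\kappa\Upsilon^2)$. Its output is within $\sqrt{2\kappa\epsilon'}=\epsilon/(6\Upsilon\sqrt p)$ of $X^*$. By Lemma 1, $H_s(x)$ has gap at most $\epsilon$. ∎

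### A.3 Proof of Theorem 2

Take $\sigma\le\Upsilon^{-2}$. Let $x_\sigma$ minimize $\mathcal P_\sigma=\mathcal F+h$, with value $\mathcal P_\sigma^*\le0$. Comparing it with a minimizer of $\mathcal P$ gives $\|x_\sigma\|\le\Upsilon$ and $\mathcal P(x_\sigma)-\mathcal P^*\le\sigma\Upsilon^2/2\le1$.

Let $x^*$ be the minimizer nearest to $x_\sigma$, at distance $d$. Quadratic growth gives
$$0\le\mathcal P_\sigma(x^*)-\mathcal P_\sigma^*\le-\frac{d^2}{2\kappa}+\sigma\Upsilon d\le\frac\zeta2 .$$
In particular, $d\le2\kappa\sigma\Upsilon$. Choose the net so that moving to its nearest point changes $\mathcal P_\sigma$ by at most $\zeta/2$. Then
$$\min_{\mathcal X}\mathcal P_\sigma\le\mathcal P_\sigma^*+\zeta. \tag{13}$$

Choose the grid so that worker $k$ has a cut $\ell_k^*$ lying within $\zeta/m$ below the tangent of $\mathcal F_k$ at $x_\sigma$, throughout $\mathbb B$. The sum of these tangents and $h$ is $\sigma$-strongly convex and is minimized at $x_\sigma$. Hence, on $\mathbb B$,
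$$h(x)+\sum_k\ell_k^*(x)\ge\mathcal P_\sigma^*-\zeta+\frac\sigma2\|x-x_\sigma\|^2. \tag{14}$$
For the inverse-polynomial $\sigma$ chosen below, inverse-polynomial resolutions suffice. Thus $\log|\mathcal X|=\widetilde O(s)$, and a cut takes $\widetilde O(p)$ bits.

*Progress in a sweep.* Call $x\in\mathcal X$ *covered* if the left side of (14) is at least $\tau$. Let $w_k$ and $f_k$ be the weight function and the model of worker $k$ just before its turn. Let $w'$ be the weight function after the sweep.

Weights only decrease and models only increase. So a covered point satisfies $w'(x)\le\sum_k(\ell_k^*(x)-f_k(x))_+$, and $w'(x)\le w_k(x)$ for every $k$. Consequently,
$$w'(x)\le\sum_k\min\big\{w_k(x),\,(\ell_k^*(x)-f_k(x))_+\big\}.$$
The $k$-th term, summed over $\mathcal X$, is the decrease that worker $k$ would achieve by sending $\ell_k^*$. Its greedy choice does at least as well. Therefore
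$$\sum_{x\text{ covered}}w'(x)\le W-W'. \tag{15}$$

*Correctness.* If a test returns low, then $\tau-\mathcal P_\sigma(x)\le w'(x)\le\zeta$ on $\mathcal X$. By (13), $\tau\le\mathcal P_\sigma^*+2\zeta$. So the initial right endpoint $3\zeta$ is stalled. The initial left endpoint is low because all its weights vanish. Bisection therefore ends with a stalled level $\tau\le\mathcal P_\sigma^*+3\zeta$.

At this level, (15) shows that more than half of the final weight lies on uncovered points. By (14), these points are within $\sqrt{8\zeta/\sigma}=\Upsilon\sqrt{8\kappa\sigma}$ of $x_\sigma$. Each coordinate of the weighted median is then equally close to the corresponding coordinate of $x_\sigma$. The output $x$ thus satisfies
$$\operatorname{dist}(x,X^*)\le\Upsilon\sqrt{8p\kappa\sigma}+2\kappa\sigma\Upsilon .$$
Take $\sigma=c\,\epsilon^2/(p^2\kappa\Upsilon^4)$ for a small absolute constant $c$. By Lemma 1 and its proof, both $x$ and $H_s(x)$ have gap at most $\epsilon$.

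*Cost.* A test continues only if $\zeta<W'\le\frac23W$. It therefore has $\widetilde O(\log|\mathcal X|)=\widetilde O(s)$ sweeps. There are $\widetilde O(1)$ tests, and each worker sends one cut per sweep. ∎

### A.4 Proof of Theorem 3

Workers $3,\dots,m$ receive the zero loss, so the first two workers can simulate them. A protocol of cost $Q$ then becomes a two-party protocol with at most $2Q$ bits. On an instance outside its class, we stop it and output the empty set if it exceeds its cost or keeps too many features. We describe the instances before the normalization of Remark 1.

For a training protocol with output $x$, let $\mathcal B$ be the support of $H_s(x)$. Suppose an instance has growth constant $\mu_*$. By Lemma 1, success in either task yields a set $\mathcal B$ with $|\mathcal B|\le p/10$ such that
$$\text{some vector supported in }\mathcal B\text{ lies within }2\sqrt{2\epsilon\Delta/\mu_*}\text{ of }X^*. \tag{16}$$
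Put $q=\min\{s,\sqrt{s\kappa/p}\}$, so that $\Psi\le p(1+q)$.

**Case 1: $q<T^8$.** Draw scalar pairs as in Lemma 3, with $G=1$, $B=p$ and $\rho=1-T^{-2}$. Let
$$\mathcal F_1=\tfrac12\|x-X\|^2,\qquad\mathcal F_2=\tfrac12\|x+Y\|^2,\qquad\lambda=0.01,\qquad\Delta=25 .$$
This is a Lasso problem with $L=\mu_*=2$. Its minimizer is half of the vector obtained by soft-thresholding $X-Y$ at $\lambda$.

With probability at least $0.97$, we have $0.02\le|X_J-Y_J|\le10$, all other differences are at most $\lambda/2$ in modulus, and $\|X\|,\|Y\|\le p$. The instance then belongs to both classes. Its minimizer is supported on $J$, with $|x_J^*|\ge0.005$. By (16), success implies $J\in\mathcal B$. Since $0.97\cdot\frac23>0.6$, Lemma 3 gives
$$Q\gtrsim p/T^2\gtrsim\Psi/T^{10}.$$

**Case 2: $q\ge T^8$.** Set $n=\lfloor q/T^6\rfloor\ge T^2$, and take $\rho,\Lambda,D,\gamma$ from Lemmas 4 and 5. Then $\Lambda\le q/T\le p$ and $2D\le s$. Set
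$$G=\Big\lfloor\frac s{2D}\Big\rfloor,\qquad B=\Big\lfloor\frac p{2DG}\Big\rfloor,\qquad\mu_0=\frac{\gamma^2}{12B}.$$
We have $s/2\le2DG\le s$ and $10\le B\le2p/s$. Consequently,
$$\frac1{\mu_0}\lesssim B\Lambda^2\lesssim\frac{\min\{\kappa,ps\}}{T^2}. \tag{17}$$

Draw pairs in dimension $n^2$ as in Lemma 3. From pair $(g,b)$, build the matrix $A_{gb}$ of (9), acting on its own block $x_{gb}\in\mathbb R^{2D}$. With probability at least $1-1/p$, Lemma 5 applies to all blocks. Case (i) then holds for $b=J_g$, and case (ii) holds otherwise. We work on this event.

Write $t_{gb}=t(x_{gb})$ and $\tau_g=\sum_bt_{gb}$, and take $\lambda=\sqrt p$. Each of the remaining $p-2DGB$ features receives its own loss $\frac12x_j^2$. These features vanish at the optimum and have margin $\lambda$, so we omit them from the formulas. Each row of $A_{gb}$ is assigned to a worker who knows it, and all other terms are assigned to worker 1.

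*The instance for class (a).* Take the Lasso loss
$$\mathcal F(x)=\frac12\sum_{g,b}\|A_{gb}x_{gb}\|^2+\frac1{2B}\sum_g\big(\tau_g-1-\lambda B\sqrt D\big)^2 .$$
Since $\|\nabla\tau_g\|^2=2B$, it satisfies Assumptions 1 and 3 with an absolute constant $L\ge1$.

Write $x=x_+-x_-$ for the decomposition into positive and negative parts. Expanding the last square shows that, up to an additive constant,
$$\mathcal P(x)=\mathcal Q(x)+2\lambda\|x_-\|_1,\qquad\mathcal Q(x)=\frac12\sum_{g,b}\|A_{gb}x_{gb}\|^2+\frac1{2B}\sum_g(\tau_g-1)^2 .$$
By Lemma 5, the minimum of this expression is zero. It is attained exactly when each $x_{gJ_g}$ lies in its set $\mathcal C$ and all other blocks vanish. All minimizers are thus supported on the same set of $2DG\le s$ features. We take $\Delta=\mathcal Q(0)=G/(2B)$.

To verify quadratic growth, first let $x\ge0$. Lemma 5(ii) gives
$$\sum_g\sum_{b\ne J_g}\|x_{gb}\|^2\lesssim\mathcal Q(x)/\gamma^2.$$
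By Cauchy–Schwarz and $t_{gb}^2\le2\|x_{gb}\|^2$,
$$\sum_g(t_{gJ_g}-1)^2\le2\sum_g(\tau_g-1)^2+2B\sum_g\sum_{b\ne J_g}t_{gb}^2\lesssim\frac{B}{\gamma^2}\,\mathcal Q(x).$$
Lemma 5(i) now gives $\operatorname{dist}(x,X^*)^2\lesssim\mathcal Q(x)/\mu_0$.

Next let $x$ be arbitrary, with gap $\delta\le\Delta$. Then $\|x_-\|^2\le\delta^2/(4\lambda^2)\le\delta$, and $\mathcal Q(x_+)\lesssim\mathcal Q(x)+\|x_-\|^2\lesssim\delta$. Hence $\operatorname{dist}(x,X^*)^2\lesssim\delta/\mu_0$. The instance has growth constant $\mu_*\gtrsim\mu_0$.

*The instance for class (b).* Take $\mathcal F(x)=\mathcal Q(x)-\lambda\mathbf 1^\top x$, where now
$$\mathcal Q(x)=\frac12\sum_{g,b}\|A_{gb}x_{gb}\|^2+\frac{\mu_0}2\|x\|^2+\mu_0\sum_g\Big(2\tau_g^2-\tau_g-\sum_bt_{gb}^2\Big).$$
Again $\mathcal P=\mathcal Q+2\lambda\|x_-\|_1$. Since $\mu_0B\le1$, the total and local gradients are $L$-Lipschitz for an absolute constant $L\ge1$.

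We first check strong convexity. For every $x$, Cauchy–Schwarz gives
$$2\sum_bt_{gb}^2\le4\tau_g^2+6B\sum_{b\ne J_g}t_{gb}^2.$$
For $b\ne J_g$, Lemma 5(ii) gives
$$6B\mu_0t_{gb}^2=\tfrac12\gamma^2t_{gb}^2\le\|A_{gb}x_{gb}\|^2+4p^{-4}\|x_{gb}\|^2 .$$
Thus $x^\top(\nabla^2\mathcal F)x\ge(\mu_0-4p^{-4})\|x\|^2$. By (17), $\mu_0\ge p^{-2}$ for large $p$. So $\mathcal F$ is strongly convex with constant $\mu_*=\mu_0/2$.

We next identify the minimizer. In group $g$, let $\hat x_g$ minimize $\|A_{gJ_g}u\|^2+\mu_0\|u\|^2$ over $u\ge0$ with $t(u)=1$, and let $h_g$ be the minimum. Points of $\mathcal C$ are feasible and have norm at most one. Hence $0\le h_g\le\mu_0$ and $\|\hat x_g\|\le1$.

Minimize $\mathcal Q$ over nonnegative vectors supported on the blocks $(g,J_g)$. By homogeneity, group $g$ reduces to minimizing $(h_g/2+\mu_0)\tau^2-\mu_0\tau$. The solution $x^*$ is therefore
$$x_{gJ_g}^*=\tau_g^*\hat x_g,\qquad\tau_g^*=\frac{\mu_0}{h_g+2\mu_0}\in\Big[\frac13,\frac12\Big].$$
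For a feature $j$ in any other block of group $g$,
$$\partial_j\mathcal Q(x^*)=\frac{\mu_0(4\tau_g^*-1)}{\sqrt D}\ge\frac{\mu_0}{3\sqrt D}>0. \tag{18}$$
So $x^*$ satisfies the optimality conditions for $\mathcal Q$ on the whole nonnegative orthant. The entries of $\nabla\mathcal Q(x^*)$ are nonnegative and $O(1)$, so they lie in $[0,\lambda]$. It follows that $x^*$ also minimizes $\mathcal P$.

The initial gap is $\frac{\mu_0}2\sum_g\tau_g^*\le\Delta:=G\mu_0/4$. The quantity in (18) is the margin of feature $j$. Normalization divides it by $\sqrt{L\Delta}$, which leaves a margin $\gtrsim\sqrt{\mu_0/(DG)}\ge p^{-3/2}$. For large $p$, this exceeds $p^{-2}$.

*Completing the reduction.* For both instances, (17) gives $L/\mu_*\le\kappa$ when $p$ is large. After normalization, $\lambda$, the gradient norms at zero and the norms of the minimizers are all $O(p^2)$, and hence at most $\Upsilon$. Each instance therefore belongs to its class.

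Consider a block $(x',x'')=x_{gJ_g}$ of a minimizer. In (a), we have $x_i'+x_i''=1/\sqrt D$ for every $i$. In (b), we have $\|A_{gJ_g}\hat x_g\|\le\sqrt{\mu_0}\le1/(2\sqrt D)$, so (9) gives $x_i'+x_i''\ge1/(6\sqrt D)$. In both cases, the block has at least $D$ entries of size at least $1/(12\sqrt D)$.

The squared distance in (16) is $O(\epsilon G\Lambda^2)$ for both instances. This is $o(1/D)$, because $\epsilon GD\Lambda^2\le1/p$. A successful output $\mathcal B$ therefore contains at least $D$ features of every block $(g,J_g)$.

Let the workers output all indices $(g,b)$ whose block has at least $D$ features in $\mathcal B$. The number of such indices is at most
$$\frac p{10D}\le\frac{G(B+1)}5\le0.4\,GB,$$
and they include $I_J$ with probability at least $\frac23(1-1/p)\ge0.6$. Lemma 3 now gives
$$Q\gtrsim\frac{GB}{\rho^2}\gtrsim\frac pD\cdot\frac{n^2}{T^2}\gtrsim\frac{pn}{T^5}\gtrsim\frac{pq}{T^{11}}\gtrsim\frac{\Psi(p,s,\kappa)}{\log^{11}p}.\qquad∎$$
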